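# A Short Unified Proof of Linear Convergence for the FlexPD Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FlexPD algorithms of Mansoori and Wei solve consensus problems by taking $T$ primal steps between consecutive dual steps. We give one short proof that all three variants converge linearly, for every $T$, when the objective is smooth and strongly convex. The inner loop is gradient descent on a fixed function, and the last-iterate bound for gradient descent contains exactly the cross term that the dual step cancels. For FlexPD-C we recover the original theorem, with the same stepsizes and norm. For FlexPD-F and FlexPD-G, we show that the original theorems contain implicit stepsize conditions that cannot be met. We prove Q-linear convergence without these conditions, for explicit stepsizes independent of $T$, after a necessary reweighting of the norm.

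## I. Introduction

Consider $n$ agents on a connected graph, where agent $i$ holds a function $f_i$ and a copy $x_i$ of a shared decision variable. Together they solve

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax=0, \tag{1}$$

where $A\ne0$, for example the incidence matrix of the graph, forces the copies to agree. Mansoori and Wei [1] proposed three primal-dual methods for (1), which differ in how often gradients and neighbors' values are refreshed. Their main result is the linear convergence of these methods [1, Theorems III.7, III.13 and III.18]. It is obtained through three separate analyses, with thirteen lemmas in all. This paper replaces them by a single argument with two lemmas. All references to [1] are to the arXiv version.

### A. Related Work

The closest works are [1] and its precursor [2] on FlexPD-C. From them we keep the matrices $U$, $C$, $M$ and the block-diagonal shape of the Lyapunov function. We also follow them in recovering the dual error from the primal update, a device already used for EXTRA [3]. For FlexPD-F and FlexPD-G, the analysis in [1] lets the first $T-1$ inner steps expand the error and asks the last step to compensate. In our analysis every inner step contributes to the decrease.

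The shortest related proof we know is due to Alghunaim and Sayed [4]. It squares the primal and dual updates and cancels their cross terms, and it covers only $T=1$. We obtain the same cancellation for a whole inner loop by working with function values. The tool is the classical last-iterate argument for gradient methods, which combines a three-point inequality with monotone descent; see Beck and Teboulle [5].

Inner loops of fixed length have also been studied for other methods. Chen and Loris [6] use a Lyapunov function weighted by the loop length, as we do. Their algorithm averages its inner iterates, whereas FlexPD keeps the last one. Liu, Xu and Yin [7] analyze a preconditioned primal-dual method with a sufficiently long inner loop. Treating a linear inner iteration as a preconditioner, as we do for FlexPD-C, is standard for inexact Uzawa methods [8].

### B. Contributions

We write the three algorithms as one recursion and prove that it contracts (Theorem 3). The proof uses no result of [1] and has only one free parameter, the $\eta$ that already appears in the stepsize conditions. The results for the individual algorithms follow by checking eigenvalues.

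Theorem 6 is exactly [1, Theorem III.18]. Theorems 4 and 5 give the linear convergence claimed in [1, Theorems III.7 and III.13], in a reweighted norm. Those two statements, as printed, hold vacuously (Proposition 7), and their norms need not decrease once the unsatisfiable conditions are removed (Remark 1).

Section II derives the common recursion, Section III analyzes it, and Section IV concludes.

**Notations:** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_Q^2=x'Qx$. For a symmetric $Q\succeq0$, we write $\rho(Q)$ for its largest eigenvalue and $s(Q)$ for its smallest positive eigenvalue.

## II. Algorithm Development

The methods are based on the augmented Lagrangian $f(x)+\lambda'Ax+\frac12\|x\|_B^2$. We need only the following parts of the assumptions in [1].

**Assumption 1.** The function $f$ is $m$-strongly convex with $L$-Lipschitz gradient, where $0<m\le L$. In particular,

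$$\tfrac m2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)'(y-x)\le\tfrac L2\|y-x\|^2. \tag{2}$$

**Assumption 2.** The matrix $B$ is symmetric positive semidefinite, and $\mathrm{Null}(B)=\mathrm{Null}(A)$.

Fix stepsizes $\alpha,\beta>0$ and an integer $T\ge1$. Start from any $x^0$ and from $\lambda^0=0$. An iteration of FlexPD sets $x^{k+1,0}=x^k$ and computes

$$x^{k+1,t}=x^{k+1,t-1}-\alpha A'\lambda^k-\alpha\begin{cases}\nabla f(x^{k+1,t-1})+Bx^{k+1,t-1}&\text{(FlexPD-F)}\\ \nabla f(x^{k+1,t-1})+Bx^{k}&\text{(FlexPD-G)}\\ \nabla f(x^{k})+Bx^{k+1,t-1}&\text{(FlexPD-C)}\end{cases}$$

for $t=1,\dots,T$. It then sets $x^{k+1}=x^{k+1,T}$ and

$$\lambda^{k+1}=\lambda^k+\beta Ax^{k+1}. \tag{3}$$

Let $U=I-\alpha B$ and $C=\sum_{t=0}^{T-1}U^t$. For FlexPD-C we assume $\alpha\rho(B)<1$, so that $C\succ0$, and we put $M=C^{-1}U^T$. Here $U^T$ is the $T$-th power of $U$.

Each inner loop is preconditioned gradient descent on a function that stays fixed during the loop. Specifically, for a splitting $B=N+S$, define

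$$\psi(y)=f(y)+\tfrac12\|y\|_N^2+v'y,\qquad v=A'\lambda^k+Sx^k.$$

Then

$$y_0=x^k,\qquad K(y_{t-1}-y_t)=\nabla\psi(y_{t-1})\quad(1\le t\le\tau),\qquad x^{k+1}=y_\tau, \tag{4}$$

with the following data.

| | $\tau$ | $K$ | $N$ | $S$ | $W:=K-N$ |
|---|---|---|---|---|---|
| FlexPD-F | $T$ | $I/\alpha$ | $B$ | $0$ | $U/\alpha$ |
| FlexPD-G | $T$ | $I/\alpha$ | $0$ | $B$ | $I/\alpha$ |
| FlexPD-C | $1$ | $(\alpha C)^{-1}$ | $B$ | $0$ | $M/\alpha$ |

The first two rows restate the definitions. In FlexPD-C, the first inner increment is $-\alpha\nabla\psi(x^k)$, and each later increment is $U$ times the previous one. The increments therefore sum to $-\alpha C\nabla\psi(x^k)$. The identity $\alpha CB=I-U^T$ gives $K-B=M/\alpha$.

Let $x^*$ solve (1), and let $\lambda^*$ be the multiplier in $\mathrm{Range}(A)$. They satisfy

$$\nabla f(x^*)+A'\lambda^*=0,\qquad Ax^*=0,\qquad Bx^*=0. \tag{5}$$

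We write $z^k=(x^k,\lambda^k)$ and $z^*=(x^*,\lambda^*)$.

## III. Convergence Analysis

Lemma 1 treats one step of (4), Lemma 2 sums over the inner loop, and Theorem 3 adds the dual step. Subsections III-A to III-C apply the result to the three algorithms.

In the proofs we move the solution to the origin. Replace $x$ by $x-x^*$, $\lambda$ by $\lambda-\lambda^*$, and $f$ by $y\mapsto f(x^*+y)-f(x^*)-\nabla f(x^*)'y$. By (5), relations (2)–(4) keep their form, and now

$$z^*=0,\qquad f(0)=0,\qquad\nabla f(0)=0,\qquad\lambda^k\in\mathrm{Range}(A).$$

Fix $0<\eta<2m$ and define

$$\ell=L-m+\frac{m^2}{\eta},\qquad \kappa=1+\alpha(m-\eta),\qquad\sigma=\sum_{t=0}^{\tau-1}\kappa^t,$$

with $\kappa^0=1$. We have $L/2<\ell\le L^2/\eta$, because $\ell>L-m/2$ and $L^2/\eta-\ell=(L-m)(L+m-\eta)/\eta$. Our stepsize conditions are

$$W\succ\ell I,\qquad P:=\big(2m-\eta-2\rho(S)\big)I+N-\beta A'A\succ0,\qquad \kappa>0\ \text{ if }\tau>1. \tag{6}$$

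The last condition holds whenever $\eta\le m$ or $\alpha\le1/m$. Let $\varepsilon>0$ be the smallest eigenvalue of $W-\ell I$.

**Lemma 1.** *Assume (6). If $d=x-y$ satisfies $Kd=\nabla\psi(x)$, then $\psi(y)\le\psi(x)$ and*

$$2\psi(y)+(m-\eta)\|y\|^2+\|y\|_K^2+\varepsilon\|d\|^2\le\|x\|_W^2 .$$

*Proof.* By (2) and $K\succeq\frac L2I+N$,

$$\psi(y)-\psi(x)\le-\|d\|_K^2+\tfrac L2\|d\|^2+\tfrac12\|d\|_N^2\le0.$$

Next, use (2) at the base point $x$ to bound $f(y)$ from above and $f(0)=0$ from below. Subtracting, and using $-2m\,y'd\le\eta\|y\|^2+\frac{m^2}{\eta}\|d\|^2$, we get

$$2f(y)-2\nabla f(x)'y\le L\|d\|^2-m\|y+d\|^2\le\ell\|d\|^2+(\eta-m)\|y\|^2 .$$

The equation $Kd=\nabla\psi(x)$ can be written as

$$\nabla f(x)+v=Wd-Ny. \tag{7}$$

Therefore

$$2\psi(y)+(m-\eta)\|y\|^2\le 2y'Wd-\|y\|_N^2+\ell\|d\|^2 .$$

Substituting $2y'Wd=\|x\|_W^2-\|y\|_W^2-\|d\|_W^2$ finishes the proof. ∎

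**Lemma 2.** *Assume (6), and let $y=y_\tau$ and $d=y_{\tau-1}-y_\tau$ in (4). Then*

$$\sigma\big(2\psi(y)+(m-\eta)\|y\|^2\big)+\|y\|_K^2+\varepsilon\kappa^{\tau-1}\|d\|^2\le\|y_0\|_W^2 .$$

*Proof.* For $\tau=1$ this is Lemma 1. For $\tau>1$ we have $K=I/\alpha$, so $K+(m-\eta)I=\kappa K$. Since $\psi(y)\le\psi(y_t)$, Lemma 1 gives

$$2\psi(y)+\kappa\|y_t\|_K^2+\varepsilon\|y_{t-1}-y_t\|^2\le\|y_{t-1}\|_W^2,\qquad 1\le t\le\tau.$$

Multiply by $\kappa^{t-1}$ and sum. Because $W\preceq K$, the sum telescopes to

$$2\sigma\psi(y)+\kappa^\tau\|y\|_K^2+\varepsilon\kappa^{\tau-1}\|d\|^2\le\|y_0\|_W^2 .$$

Now substitute $\kappa^\tau=1+\sigma\alpha(m-\eta)$. ∎

**Theorem 3.** *Assume (6), and let*

$$\mathcal G=\mathrm{diag}\Big(\alpha W+\alpha\sigma\rho(S)I,\ \frac{\alpha\sigma}{\beta}I\Big).$$

*There is a $\delta>0$, independent of $k$ and $x^0$, such that*

$$\|z^{k+1}-z^*\|_{\mathcal G}^2\le\frac1{1+\delta}\|z^k-z^*\|_{\mathcal G}^2 . \tag{8}$$

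*Thus $z^k\to z^*$ Q-linearly in this norm, and $x^k\to x^*$ R-linearly in every norm.*

*Proof.* Write $x=x^k$, $y=x^{k+1}$, $d=y_{\tau-1}-y_\tau$ and $V_k=\|z^k\|_{\mathcal G}^2/\alpha$. We have

$$2\psi(y)=2f(y)+\|y\|_N^2+2y'A'\lambda^k+2y'Sx.$$

By (2), by squaring (3), and by expanding $\|x+y\|_S^2$, respectively,

$$\begin{aligned}
2f(y)&\ge m\|y\|^2,\\
2y'A'\lambda^k&=\tfrac1\beta\big(\|\lambda^{k+1}\|^2-\|\lambda^k\|^2\big)-\beta\|Ay\|^2,\\
2y'Sx&\ge\|x+y\|_S^2-\rho(S)\big(\|x\|^2+\|y\|^2\big).
\end{aligned}$$

Inserting these relations in Lemma 2 and using $K\succeq W$ yields

$$V_{k+1}+R\le V_k,\qquad R:=\sigma\|y\|_P^2+\sigma\|x+y\|_S^2+\varepsilon\kappa^{\tau-1}\|d\|^2. \tag{9}$$

The norms of $y$, $d$ and $S(x+y)$ are each at most a constant times $\sqrt R$. Equation (7) for the last inner step, together with (3), gives

$$A'\lambda^{k+1}=Wd-\nabla f(y+d)+(\beta A'A+S-N)y-S(x+y). \tag{10}$$

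Here $\|\nabla f(y+d)\|\le L\|y+d\|$. Also $\|A'\lambda^{k+1}\|^2\ge s(AA')\|\lambda^{k+1}\|^2$, since $\lambda^{k+1}\in\mathrm{Range}(A)$. Hence $\|\lambda^{k+1}\|$ is also at most a constant times $\sqrt R$. It follows that $\delta V_{k+1}\le R$ for a constant $\delta>0$, and (9) gives (8). ∎

### A. Convergence Analysis of FlexPD-F

**Theorem 4.** *Let $T\ge1$ and $0<\eta<2m$. Suppose that*

$$\alpha<\frac1{\ell+\rho(B)},\qquad\beta<\frac{2m-\eta}{\rho(A'A)},$$

*and that $\kappa>0$ if $T>1$. Then FlexPD-F satisfies (8) with $\mathcal G=\mathrm{diag}\big(U,\frac{\alpha\sigma}\beta I\big)$.*

*Proof.* Here $W=I/\alpha-B\succ\ell I$ and $P\succeq(2m-\eta)I-\beta A'A\succ0$, so Theorem 3 applies. ∎

The bound on $\beta$ is the one in [1]. Since $\ell\le L^2/\eta$, our bound on $\alpha$ follows from the condition $\alpha<1/(L^2/\eta+\rho(B))$ imposed there.

### B. Convergence Analysis of FlexPD-G

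**Theorem 5.** *Let $T\ge1$, $\rho(B)<m$ and $0<\eta<2m-2\rho(B)$. Suppose that*

$$\alpha<\frac1\ell,\qquad\beta<\frac{2m-\eta-2\rho(B)}{\rho(A'A)},$$

*and that $\kappa>0$ if $T>1$. Then FlexPD-G satisfies (8) with $\mathcal G=\mathrm{diag}\big((1+\alpha\sigma\rho(B))I,\frac{\alpha\sigma}\beta I\big)$.*

*Proof.* Here $W=I/\alpha\succ\ell I$ and $P=(2m-\eta-2\rho(B))I-\beta A'A\succ0$, so Theorem 3 applies. ∎

The hypotheses in [1] include $\eta_3>\rho(B)$, $\alpha<\eta_2/L^2$ and $\beta\rho(A'A)<2m-\eta_2-\eta_3-\rho(B)$. They imply both displayed bounds with $\eta=\eta_2$.

### C. Convergence Analysis of FlexPD-C

**Theorem 6.** *Let $T\ge1$ and $0<\eta<2m$. Suppose that*

$$\alpha<\frac{1-\Big(\frac{L^2}{L^2+\eta\rho(B)}\Big)^{1/T}}{\rho(B)},\qquad\beta<\frac{2m-\eta}{\rho(A'A)}.$$

*Then FlexPD-C satisfies (8) with $\mathcal G=\mathrm{diag}\big(M,\frac\alpha\beta I\big)$.*

*Proof.* Here $\tau=\sigma=1$, and $P\succ0$ as in Theorem 4. Put $u=1-\alpha\rho(B)$. The bound on $\alpha$ says that $u>0$ and $u^{-T}-1<\eta\rho(B)/L^2$. Each eigenvalue $\mu\in[u,1]$ of $U$ corresponds to the eigenvalue

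$$\frac1{\alpha\sum_{j=1}^T\mu^{-j}}\ \ge\ \frac1{\alpha\sum_{j=1}^Tu^{-j}}=\frac{\rho(B)}{u^{-T}-1}>\frac{L^2}\eta\ge\ell$$

of $W=M/\alpha$. Thus Theorem 3 applies. ∎

### D. Comparison with the Original Stepsize Conditions

The convergence proof is now complete. This subsection explains why Theorems 4 and 5 are worded differently from [1, Theorems III.7 and III.13].

Those statements concern $T\ge2$ and use our norms with $\sigma$ replaced by $1$. They rest on the following estimates for the last inner step [1, Theorems III.6 and III.12], written here in shifted coordinates:

$$\begin{aligned}
(1+\delta_F)\big(\|y_T\|_U^2+\tfrac\alpha\beta\|\lambda^{k+1}\|^2\big)&\le\|y_{T-1}\|_U^2+\tfrac\alpha\beta\|\lambda^k\|^2,\\
(1+\delta_G)\big((1+\alpha\rho(B))\|y_T\|^2+\tfrac\alpha\beta\|\lambda^{k+1}\|^2\big)&\le\|y_{T-1}\|^2+\alpha\rho(B)\|x^k\|^2+\tfrac\alpha\beta\|\lambda^k\|^2 .
\end{aligned}\tag{11}$$

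Put $(\delta_0,u)=(\delta_F,\,1-\alpha\rho(B))$ for FlexPD-F and $(\delta_0,u)=(\delta_G,\,1)$ for FlexPD-G. The hypotheses of both statements imply $u>0$ and $\beta\rho(A'A)<2m$. They also include the condition

$$\alpha L<u\Big((1+\tilde\delta)^{\frac1{2(T-1)}}-1\Big)\quad\text{for some }0<\tilde\delta<\delta_0. \tag{12}$$

This condition is implicit, because $\delta_0$ depends on $\alpha$.

**Proposition 7.** *Suppose that $u>0$ and $\beta\rho(A'A)<2m$. Let $\delta_0$ be the constant constructed in [1], or any constant for which (11) holds for all inputs $y_{T-1}$, $x^k$ and $\lambda^k\in\mathrm{Range}(A)$ of the last step. Then (12) fails for every $T\ge2$.*

*Proof.* The right side of (12) is less than $u\delta_0/2$, and $m\le L$. It therefore suffices to show that $\delta_0<2\alpha m/u$.

The constants in [1] are chosen subject to bounds of the form

$$\delta_F\le\frac{\beta(2\alpha m-a)}{b+\beta u},\qquad \delta_G\le\frac{\beta(2m-a)}{b+\beta/\alpha},$$

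with $a,b>0$ in each case. Both bounds are below $2\alpha m/u$.

For a general constant, take $y_{T-1}=x^k=0$, and let $\lambda^k$ be an eigenvector of $AA'$ for its largest eigenvalue. Put $\theta=\alpha\beta\rho(A'A)<2\alpha m$. Then $y_T=-\alpha A'\lambda^k$ and $\lambda^{k+1}=(1-\theta)\lambda^k$, so (11) gives

$$(1+\delta_0)\big(u\theta+(1-\theta)^2\big)\le1.$$

By the Cauchy–Schwarz inequality, $(\theta/u+1)\big(u\theta+(1-\theta)^2\big)\ge1$. Hence $\delta_0\le\theta/u<2\alpha m/u$. ∎

The two printed statements thus hold vacuously, and Theorems 4 and 5 lose no case that they cover.

**Remark 1 (The norm must be reweighted).** One cannot simply delete the implicit conditions and keep the weight $\sigma=1$. Fix $T\ge2$ and $\beta$, and take a problem with $\lambda^*\ne0$. In shifted coordinates, $g=A'\lambda^0\ne0$. From $x^0=x$, both FlexPD-F and FlexPD-G give $x^1=x-\alpha T(\nabla f(x)+Bx+g)+O(\alpha^2)$. The squared norm used in [1] therefore changes by

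$$\alpha\Big(-2(T-1)g'x-2T\,x'\big(\nabla f(x)+Bx\big)+\beta\|Ax\|^2\Big)+O(\alpha^2).$$

For $x=-rg$, the bracket equals $2(T-1)r\|g\|^2+O(r^2)$, which is positive for small $r>0$. From such a starting point, that norm increases for every sufficiently small $\alpha$.

**Remark 2 (An explicit rate).** Let $p$ be the smallest eigenvalue of $P$. Applying the Cauchy–Schwarz inequality to (10) shows that (8) holds with

$$\frac1\delta=\frac{\rho(W)/\sigma+\rho(S)}{p}+\frac1{\beta s(AA')}\left(\frac{\sigma(\rho(W)+L)^2}{\varepsilon\kappa^{\tau-1}}+\frac{(L+\|\beta A'A+S-N\|)^2}{p}+\rho(S)\right).$$

If $\eta<m$, then $\sigma\ge1$ and $\sigma/\kappa^{\tau-1}\le\kappa/(\kappa-1)$. For FlexPD-F and FlexPD-G, a single $\delta$ then works for all $T$.

**Remark 3 (Two special cases).** The choice $\eta=m$ gives $\ell=L$ and $\sigma=\tau$. FlexPD-F then converges for every $T$ when $\alpha<1/(L+\rho(B))$ and $\beta<m/\rho(A'A)$. Up to the endpoint for $\beta$, these are the bounds that [4] gives for $T=1$ and $m$-strongly convex $f$. Also, if $B=\beta A'A$ in FlexPD-F or FlexPD-C, then $P=(2m-\eta)I$. No upper bound on $\beta$ is then needed, as observed in [1].

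## IV. Concluding Remarks

Linear convergence of FlexPD follows from the last-iterate bound for its inner loop and the square of its dual update. The three variants differ only in the preconditioner, the number of gradient evaluations, and the part of $B$ that is frozen during the loop. The proof does not use the separability of $f$ or the sparsity of $A$ and $B$. It therefore also covers vector-valued local variables and general constraints $Ax=0$.
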